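# The Number of Trial Runs Needed to Detect Min-Entropy Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

For all $k,m\ge2$ and all $\epsilon$ below an absolute constant, we show that
$$\Theta\left(km\left(\frac{\ln^2k}{\epsilon\ln(km)}+\frac{\ln^4k}{\epsilon^2\ln^3(km)}\right)\right)$$
independent and identically distributed trial runs are necessary and sufficient, in the worst case, to decide whether a system with $k$ secrets and $m$ observables has min-entropy leakage zero or at least $\epsilon$. The lower bound holds even for a known, nearly uniform secret distribution, and it limits every 95% confidence interval for the leakage.

## 1 Introduction

A statistical analysis of information leakage must first decide whether the system leaks at all. For mutual information, the measure treated by Chatzikokolakis et al. [6], this is a test of independence. Min-entropy leakage [13] behaves differently. It vanishes whenever one secret is a best guess after every observation, even if secrets and observables are dependent. Chothia and Kawamoto [7] construct confidence intervals for this measure from $\chi^2$ tests. They report that it needs many more trial runs than mutual information, which leaves open how much of this cost is due to their method.

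This paper determines the number of runs needed to detect a leak, up to an absolute constant factor. For $k$ secrets and $m$ observables, put
$$r=r(k,m,\epsilon)=\frac{\ln^2k}{\epsilon\ln(km)}+\frac{\ln^4k}{\epsilon^2\ln^3(km)}.$$
Section 3 gives a procedure that distinguishes zero leakage from leakage at least $\epsilon\in(0,1]$ with $O(kmr)$ runs, without knowing the secret distribution. Section 4 proves that $\Omega(kmr)$ runs are necessary for $\epsilon$ below an absolute constant. This holds even if the secret distribution is known, and is uniform except that one secret is more likely by a factor $1+O(\epsilon)$. Section 5 applies these results to confidence intervals. For large $k$ and sufficiently small $\epsilon$, the $\chi^2$ interval can need $\Omega(k/\ln k)$ times the optimal number of runs. On the other hand, a polynomial gap between min-entropy leakage and mutual information is unavoidable, already for two secrets.

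The closest earlier work is by Aliakbarpour et al. [2], on testing monotonicity of a distribution over a matching. This is essentially the case $k=2$. They obtain the order $m/\ln m$ for fixed small $\epsilon$. Their lower bound grows with $\epsilon^{-1}$ as $\ln^2(1/\epsilon)$ and their upper bound as $1/\epsilon^2$, and our results close this gap. In Gaussian models, Juditsky and Nemirovski [10] and Blanchard et al. [3] show that testing many inequalities can be almost as hard as estimation. Issa et al. [8] study the estimation of maximal leakage to fixed accuracy when all secret probabilities are at least $\theta$, and prove the bounds $\Omega(m/(\theta\ln m))$ and $O(m\ln k/\theta)$. Adibi and Krysta [1] show that estimating unconditional min-entropy to fixed accuracy takes $\Theta(k\ln k)$ samples.

Our proofs use moment matching and unbiased estimation of polynomials, as developed in [11, 4, 14, 9]. In particular, localising with a first sample follows [14, 9]. The main additional step is a way of combining moment matching at two orders, about $\ln k$ and about $\ln(km)$, while keeping the leakage exactly zero.

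## 2 Preliminaries

A system is a joint distribution $P_{XY}$ on secrets $\mathcal X=\{0,\dots,k-1\}$ and observables $\mathcal Y=\{1,\dots,m\}$, where $k,m\ge2$. The analyst sees $L$ independent trial runs $(x,y)$ drawn from $P_{XY}$. We use the following quantities.

- The a priori vulnerability is $V(X)=\max_xP_X[x]\ge1/k$.
- The a posteriori vulnerability is $V(X|Y)=\sum_y\max_xP_{XY}[x,y]$.
- The min-entropy leakage is $\mathcal L(X;Y)=\log_2\big(V(X|Y)/V(X)\big)$.

The *gap* of a secret $x_0$ is
$$G(x_0)=V(X|Y)-P_X[x_0]=\sum_y\Big(\max_xP_{XY}[x,y]-P_{XY}[x_0,y]\Big).$$
The leakage is zero if and only if some secret has gap zero. If the leakage is at least $\epsilon$, then every $x_0$ satisfies
$$G(x_0)\ge(2^\epsilon-1)V(X)\ge\epsilon V(X)/2.\tag{1}$$

A *detector* is a possibly randomised procedure that reads the runs and reports "leak" or "no leak". It is an *$\epsilon$-detector* for a class of systems if, within that class, it reports "leak" with probability at most $0.05$ when $\mathcal L(X;Y)=0$ and at least $0.95$ when $\mathcal L(X;Y)\ge\epsilon$.

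Finally, a Poisson variable $S$ with mean $p$ satisfies
$$\Pr\big[\,|\sqrt S-\sqrt p|>a\,\big]\le2e^{-a^2}\qquad(a>0).\tag{2}$$
Indeed, the Chernoff exponent at a value $s$ is $s\ln(s/p)-s+p\ge(\sqrt s-\sqrt p)^2$.

## 3 Detecting Min-Entropy Leakage (when the secret distribution is unknown)

Our detector tries to refute, for each secret, the claim that its gap is zero. It uses the function
$$\varphi(u)=\sum_{j\ge0}\frac{u^j}{(2j)!}=\begin{cases}\cos\sqrt{-u}&(u\le0),\\ \cosh\sqrt u&(u\ge0).\end{cases}$$
This function is bounded by 1 in absolute value for $u\le0$. A single positive argument of order $\ln^2k$ therefore outweighs $k$ negative ones. More precisely, with $\ell=\ln(8k)$,
$$\varphi(u)\ge4k\,(u/\ell^2-1)\qquad(u\ge0).\tag{3}$$
For $u<\ell^2$ the right side is negative. For $u\ge\ell^2$, use $\cosh\ell\ge4k$ and the fact that $t^{-2}\cosh t$ increases for $t\ge\ln16$.

Put $D=\ln(km)+5$ and $a=\sqrt D$. For integers $S,S'\ge0$ and $\delta>0$, define $U_j$ and $H_\delta$ by
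$$\sum_{j\ge0}U_j(S,S')\frac{\xi^j}{j!}=(1+\xi)^S(1-\xi)^{S'},\qquad H_\delta(S,S')=\sum_{j\ge0}\frac{U_j(S,S')}{\delta^j(2j)!}.$$
Both sums are finite.

**Lemma 3.1** Let $S,S'$ be independent Poisson variables with means $p,q$. Suppose that $\sigma>0$, $p,q\le\sigma^2$, $|p-q|\le8a\sigma$ and $\delta=7200\,\sigma/a^3$. Then
$$\mathbb E\,H_\delta(S,S')=\varphi\big((p-q)/\delta\big),\qquad\mathbb E\,H_\delta(S,S')^2\le4e^{D/10}.$$

*Proof:* Write $z=p-q$ and $g(\xi)=(1+\xi)^S(1-\xi)^{S'}$. Then $\mathbb E\,g(\xi)=e^{\xi z}$ and $\mathbb E\,g(\xi)g(\xi')=e^{(\xi+\xi')z+\xi\xi'(p+q)}$. Comparing coefficients gives $\mathbb E\,U_j=z^j$ and
$$\mathbb E\,U_j^2=\sum_{i=0}^j\binom ji^2i!\,(p+q)^iz^{2(j-i)}\le(z^2+2j\sigma^2)^j,$$
where we used $\binom ji i!\le j^i$. Since $\sqrt{2j}\le a+j/(2a)$, the $L^2$ norms satisfy
$$\frac{\|U_j\|_2}{\delta^j}\le\left(\frac{9D^2+jD/2}{7200}\right)^j\le\left(\frac D{20}\right)^{2j}+\left(\frac{jD}{7200}\right)^j.$$
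Dividing by $(2j)!\ge j!\,j^j$ and summing, we obtain
$$\sum_j\frac{\|U_j\|_2}{\delta^j(2j)!}\le e^{D/20}+e^{D/7200}\le2e^{D/20}.$$
This bounds the second moment. It also allows the expectation to be taken term by term. □

We now define the detector. Let $n=L/4$, and draw independent Poisson numbers $L_1,L_2$ with mean $n$. If $L_1+L_2>L$, report "no leak". Otherwise let $\hat s_1(x,y)$ be the frequencies in the first $L_1$ runs, and $\hat s_2(x,y)$ those in the next $L_2$ runs. For each candidate $x_0\in\mathcal X$, perform the following steps.

1. Reject $x_0$ if $\sqrt{\hat s_1(x,y)}>\sqrt{\hat s_1(x_0,y)}+2a$ for some $x,y$.
2. If $x_0$ survives step 1 and $m\ge400k^2$, put
$$A_y=\Big\{x\ne x_0:\sqrt{\hat s_1(x,y)}\ge\sqrt{\hat s_1(x_0,y)}-2a\Big\},\qquad\sigma_y=\sqrt{\hat s_1(x_0,y)}+3a,$$
$$\delta_y=\frac{7200\,\sigma_y}{a^3},\qquad\Lambda=\Big(m\sum_y\delta_y^2\Big)^{1/2},\qquad W=\sum_y\delta_y\sum_{x\in A_y}H_{\delta_y}\big(\hat s_2(x,y),\hat s_2(x_0,y)\big).$$
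Reject $x_0$ if $W\ge2k\Lambda$.

The detector reports "leak" exactly when all candidates are rejected. It depends only on $k$, $m$ and $L$.

**Theorem 1** There is an absolute constant $C$ such that the following hold for all $k,m\ge2$.

(a) For every $L$, the detector reports "leak" with probability at most $0.05$ if $\mathcal L(X;Y)=0$.

(b) For $0<\epsilon\le1$, it reports "leak" with probability at least $0.95$ if $\mathcal L(X;Y)\ge\epsilon$ and $L\ge Cmr/V(X)$.

In particular, it is an $\epsilon$-detector for all systems when $0<\epsilon\le1$ and $L\ge Ckmr$.

*Proof:* We analyse the detector as if $L_1+L_2$ runs were always available. The cut-off can only help in (a). In (b) it costs at most $\Pr[L_1+L_2>L]\le2/L$, by Chebyshev's inequality. This is at most $0.01$ for large $C$, because $km\le k^m$ gives $mr\ge\ln2$.

All frequencies are now independent Poisson variables with means $p(x,y)=nP_{XY}[x,y]$. By (2), with probability at least $1-2e^{-5}>0.986$,
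$$\big|\sqrt{\hat s_1(x,y)}-\sqrt{p(x,y)}\big|\le a\qquad\text{for all }x,y.\tag{4}$$
We condition on any $\hat s_1$ satisfying (4). Write $V=V(X)$. For a candidate $x_0$, write $q_y=p(x_0,y)$ and $z_y=\max_xp(x,y)-q_y$. Thus $\sum_yq_y\le nV$ and $\sum_yz_y=nG(x_0)$.

Suppose that step 2 is performed for $x_0$. For $x\in A_y$ we then have $|\sqrt{p(x,y)}-\sqrt{q_y}|\le4a$ and $p(x,y),q_y\le\sigma_y^2$, so Lemma 3.1 applies. Terms of $W$ with different $y$ are independent. Hence
$$\mathbb E\,W=\sum_y\delta_y\sum_{x\in A_y}\varphi\Big(\frac{p(x,y)-q_y}{\delta_y}\Big),\qquad\operatorname{Var}W\le\frac{4k^2e^{D/10}\Lambda^2}m.$$
By Chebyshev's inequality and $m\ge400k^2$, we have
$$|W-\mathbb E\,W|<k\Lambda\quad\text{for every candidate that reaches step 2,}\tag{5}$$
except with probability at most $4ke^{D/10}/m=4e^{1/2}k^{1.1}m^{-0.9}<0.02$. The three failure probabilities sum to less than $0.05$. It therefore suffices to show that (4) and (5) force the correct report.

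For (a), take $x_0$ with $G(x_0)=0$. It survives step 1 by (4). If step 2 is performed, all arguments of $\varphi$ are non-positive, so $\mathbb E\,W\le k\sum_y\delta_y\le k\Lambda$. By (5), $x_0$ is not rejected.

For (b), take any $x_0$. By (1), $\sum_yz_y\ge\epsilon nV/2$.

First suppose that $m<400k^2$. Then $\ln(km)\le12\ln k$ and $D\le20\ln k$, so $r$ is at least an absolute constant times $D/\epsilon^2$. If $x_0$ survived step 1, we would have $z_y\le8a\sqrt{q_y}+16D$ for all $y$, and hence
$$\epsilon nV/2\le8\sqrt{DmnV}+16Dm.$$
For large $C$ this contradicts $nV\ge Cmr/4$.

Now suppose that $m\ge400k^2$ and that $x_0$ survives step 1. If $z_y>0$, then by (4) a secret maximising $p(x,y)$ belongs to $A_y$. Apply (3) to that secret and $\varphi\ge-1$ to all other terms. This gives
$$\mathbb E\,W\ge\frac{4k}{\ell^2}\sum_yz_y-5k\sum_y\delta_y\ge\frac{2k\epsilon nV}{\ell^2}-5k\Lambda.$$
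Since $\sigma_y\le\sqrt{q_y}+4a$, we have $\sum_y\sigma_y^2\le2nV+32Dm$, and so
$$\Lambda\le7200\left(\frac{\sqrt{2mnV}}{D^{3/2}}+\frac{6m}D\right).$$
Consequently $\epsilon nV\ge4\ell^2\Lambda$ as soon as $nV$ exceeds a large constant times $m\big(\ell^2/(\epsilon D)+\ell^4/(\epsilon^2D^3)\big)$. This holds for large $C$, because $\ell\le4\ln k$ and $D\ge\ln(km)$. Then $\mathbb E\,W\ge3k\Lambda$, and $x_0$ is rejected by (5). □

## 4 A Matching Lower Bound

We construct two random systems that no detector can tell apart. In the first, secret 0 is a best guess for every observable. In the second, a constant fraction of the columns of the joint matrix are expected to contain an entry that exceeds the entry of secret 0.

Such an entry can be hidden among $k-1$ secrets by matching about $\ln k$ moments. With $m$ columns, however, the error per entry must be of order $1/(km)$. We cancel the remaining discrepancy by adding rare columns with larger entries. In these columns the entry of secret 0 grows fastest, so they cause no leakage.

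### 4.1 Three Lemmas

Fix a detector that uses $L$ runs. For a non-negative matrix $p$ with sum $L$, let $F(p)$ be the probability that it reports "leak" on the system $p/L$. Then
$$F(p)=\sum_{(x_1,y_1),\dots,(x_L,y_L)}\psi(x_1,y_1,\dots,x_L,y_L)\prod_{i=1}^L\frac{p(x_i,y_i)}L$$
with $0\le\psi\le1$. We use this polynomial to define $F$ on complex matrices.

**Lemma 4.1** If $p$ has positive entries with sum $L$, and $\Delta$ is a complex matrix with sum zero, then
$$|F(p+\Delta)|\le\exp\sum_{x,y}\min\left(2|\Delta(x,y)|,\ \frac{|\Delta(x,y)|^2}{2p(x,y)}\right).$$

*Proof:* With sums taken over all entries,
$$|F(p+\Delta)|\le\Big(\frac1L\sum|p+\Delta|\Big)^L\le\exp\sum\big(|p+\Delta|-p-\operatorname{Re}\Delta\big).$$
Each summand is at most $2|\Delta|$. It is also at most $|\Delta|^2/(2p)$, by the inequality $\sqrt{p^2+w}\le p+w/(2p)$ with $w=2p\operatorname{Re}\Delta+|\Delta|^2$. □

The next lemma is a standard Chebyshev construction of the kind used in [14].

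**Lemma 4.2** Let $d=\lceil\ln k\rceil$. There are finitely supported distributions $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,2]$ with equal moments up to order $d+1$, such that $\nu_1\big([1+\frac1{64},2]\big)\ge2/(k+1)$.

*Proof:* Let $\theta=\operatorname{arccosh}(k)/(d+1)$. Since $\ln k\le\operatorname{arccosh}k\le\ln(2k)$, we have $1/4\le\theta\le1$. Hence $u^*=(1+\cosh\theta)/2$ lies in $[1+\frac1{64},2]$.

Take the nodes $u_j=\big(1+\cos\frac{j\pi}{d+1}\big)/2$ for $0\le j\le d+1$, and let $e_j$ be their Lagrange basis polynomials. The sign of $e_j(u^*)$ is $(-1)^j$, which is also the value of the Chebyshev polynomial $T_{d+1}$ at $2u_j-1$. Therefore
$$\sum_j|e_j(u^*)|=T_{d+1}(\cosh\theta)=k.$$
Consider the signed measure with mass $1$ at $u^*$ and mass $-e_j(u^*)$ at $u_j$. It annihilates polynomials of degree at most $d+1$. Its positive and negative parts thus both have mass $(k+1)/2$. Normalising them gives $\nu_1$ and $\nu_0$ respectively. □

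The third lemma is an explicit version of a phenomenon studied by Lorentz [12]: a bounded polynomial with a zero of high order stays small near that zero.

**Lemma 4.3** Let $1\le d\le N$ be integers and $b>0$. Put $t_i=100\,b\,i^2/d^2$ for $d\le i\le N$, and $B=t_N$. There are real numbers $w_d,\dots,w_N$ with $\sum_i|w_i|t_i^2\le e^{-d}b^2$ such that every polynomial $\Phi$ divisible by $t^{d+2}$ satisfies
$$\Big|\Phi(b)-\sum_iw_i\Phi(t_i)\Big|\le\frac{3^{-N}}{20}\max_{t\in\mathbb C,\ |t|=4B}|\Phi(t)|.$$

*Proof:* We interpolate $\Phi(t)/t^{d+2}$ at the nodes $t_i$. That is, we take
$$w_i=\Big(\frac b{t_i}\Big)^{d+2}\prod_{d\le j\le N,\ j\ne i}\frac{t_j-b}{t_j-t_i}.$$
With $\omega(t)=\prod_j(t-t_j)$, Hermite's remainder formula gives
$$\Phi(b)-\sum_iw_i\Phi(t_i)=\frac1{2\pi\mathrm i}\oint_{|t|=4B}\Big(\frac bt\Big)^{d+2}\frac{\omega(b)}{\omega(t)}\,\frac{\Phi(t)}{t-b}\,\mathrm dt.$$
The modulus of the right side is at most $\frac43\,4^{-(d+2)}\,3^{-(N-d+1)}\max|\Phi|$. This proves the error bound.

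For the weights, we have
$$\prod_{1\le j\le N,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(N!)^2}{(N-i)!\,(N+i)!}\le2.$$
Removing the factors with $j<d$ multiplies this product by at most $i^{2d-2}/((d-1)!)^2\le e^{2d}(i/d)^{2d-2}$. Since $0<t_j-b<t_j$, it follows that
$$|w_i|\le2\cdot100^{-(d+2)}e^{2d}(d/i)^6.$$
Therefore
$$\sum_i|w_i|\frac{t_i^2}{b^2}\le2\Big(\frac{e^2}{100}\Big)^d\sum_{i\ge d}\frac{d^2}{i^2}\le2(d+1)\Big(\frac{e^2}{100}\Big)^d\le e^{-d}.$$
The last step uses $d+1\le2^d$ and $4e^3<100$. □

### 4.2 Lower Bound on the Number of Trial Runs (when the secret distribution is known)

For $\gamma>0$, define the secret distribution $\pi_\gamma$ by
$$\pi_\gamma[0]=\frac{1+\gamma}{k+\gamma},\qquad\pi_\gamma[x]=\frac1{k+\gamma}\quad(x\ne0).$$

**Theorem 2** Let $C_0=5\cdot10^6$. There is an absolute constant $c>0$ such that, for all $k,m\ge2$ and $0<C_0\epsilon\le\gamma\le1$, every $\epsilon$-detector for the systems with $P_X=\pi_\gamma$ uses more than $c\,kmr$ runs.

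*Proof:* Suppose that such a detector uses $L\le c\,kmr$ runs. Clearly $L\ge1$. Put
$$\lambda=\frac L{2m(k+\gamma)},\qquad d=\lceil\ln k\rceil,\qquad N=\lceil\ln(km)\rceil,\qquad b=2048\,\epsilon\lambda.$$
Take $\nu_0,\nu_1$ from Lemma 4.2, and $t_i,w_i,B$ from Lemma 4.3. Since $N/d\le2+\ln m\le2\sqrt m$ and $\gamma\ge C_0\epsilon$,
$$B\le400\,mb,\qquad2400\,b\le\gamma\lambda.\tag{6}$$
Since $N\le2\ln(km)$, we also have $\lambda\le8c\max\big(d^2/(\epsilon N),\,d^4/(\epsilon^2N^3)\big)$. As $B=204800\,\epsilon\lambda N^2/d^2$, a sufficiently small absolute $c$ ensures
$$\min\big(100B,\ 325B^2/\lambda\big)\le N/12.\tag{7}$$

*Random columns.* For $1\le x\le k-1$, $j\in\{0,1\}$ and a *scale* $t\in\{b,t_d,\dots,t_N\}$, we define a distribution $\mu_{x,j}(t)$ on vectors $v\in\mathbb R^{\mathcal X}$. Draw independent $u_1,\dots,u_{k-1}$, with $u_{x'}\sim\nu_1$ for $x'<x$, $u_x\sim\nu_j$, and $u_{x'}\sim\nu_0$ for $x'>x$. Then set
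$$v(0)=3t-2b,\qquad v(x)=t\,u_x,\qquad v(x')=b\,u_{x'}\quad(x'\ne0,x).\tag{8}$$
All entries lie in $[0,3t]$. If $t\ne b$, then $v(0)\ge2t$, so $v(0)$ is a largest entry. The same is true under $\mu_{1,0}(b)$, where all the $u_{x'}$ lie in $[0,1]$.

Let $j_i=1$ if $w_i>0$ and $j_i=0$ otherwise. Put $Z=1+(k-1)\sum_i|w_i|$, and define two probability distributions
$$\Pi_0=\frac1Z\Big(\mu_{1,0}(b)+\sum_{x,i}|w_i|\,\mu_{x,j_i}(t_i)\Big),\qquad\Pi_1=\frac1Z\Big(\mu_{k-1,1}(b)+\sum_{x,i}|w_i|\,\mu_{x,1-j_i}(t_i)\Big).$$
Because $\mu_{x,1}(b)=\mu_{x+1,0}(b)$, telescoping gives
$$Z(\Pi_1-\Pi_0)=\sum_{x=1}^{k-1}\Big[(\mu_{x,1}-\mu_{x,0})(b)-\sum_iw_i\,(\mu_{x,1}-\mu_{x,0})(t_i)\Big].\tag{9}$$

By Lemma 4.3, $k\le e^d$ and $t_i\ge100b$, we have $Z\le1+10^{-4}$. The same lemma shows that the scale satisfies $\mathbb E\,t^2\le2b^2$ under both distributions. So for at most $m$ independent columns, each drawn from $\Pi_0$ or $\Pi_1$, Chebyshev's inequality gives
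$$\Pr[\text{the scales sum to more than }400\,mb]\le\frac{2mb^2}{(398\,mb)^2}\le\frac{10^{-4}}m.\tag{10}$$

*The systems.* Call a sequence of columns $v_1,\dots,v_{m-1}$ *admissible* if their scales sum to at most $800\,mb$. For such a sequence define
$$p(x,y)=\lambda+v_y(x)\quad(y<m),\qquad p(x,m)=L\pi_\gamma[x]-\sum_{y<m}p(x,y).$$
By (6), $0\le\sum_yv_y(x)\le2400\,mb\le\gamma m\lambda$ for every $x$. Also $L\pi_\gamma[0]=2(1+\gamma)m\lambda$, and $L\pi_\gamma[x]=2m\lambda$ for $x\ne0$. Hence
$$\lambda\le p(x,m)\le(m+1)\lambda\le p(0,m)\qquad(x\ne0).$$
Thus all entries of $p$ are at least $\lambda$, and $p/L$ is a system with secret distribution exactly $\pi_\gamma$.

Let $\tilde F=F(p)$ on admissible sequences and $\tilde F=0$ on the others. Let $\mathbb E_j$ denote expectation when the columns are drawn independently from $\Pi_j$.

*The detector must separate the two cases.* Under $\Pi_0$, every admissible sequence gives $G(0)=0$. Therefore $\mathbb E_0\tilde F\le0.05$.

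Under $\Pi_1$, a column satisfies $\max_xv(x)\ge v(0)+b/64$ with probability at least
$$\frac1Z\left(1-\Big(1-\frac2{k+1}\Big)^{k-1}\right)\ge\frac{1-e^{-2/3}}Z\ge0.48.$$
With probability at least $(0.48-0.25)/0.75>0.3$, at least $(m-1)/4\ge m/8$ columns have this property. If the sequence is also admissible, then
$$L\,G(0)\ge\frac{mb}{512}=4\epsilon m\lambda\ge\epsilon L\,V(X).$$
Since $V(X)=\pi_\gamma[0]$, the leakage is then at least $\log_2(1+\epsilon)\ge\epsilon$. By (10), $\mathbb E_1\tilde F\ge0.95\,(0.3-10^{-4})>0.28$. We conclude that
$$\mathbb E_1\tilde F-\mathbb E_0\tilde F>0.23.\tag{11}$$

*The detector cannot separate them.* We change the distribution of the columns from $\Pi_0$ to $\Pi_1$ one column at a time. Consider the step for column $y$, and condition on all other columns. By (10), their scales sum to at most $400\,mb$, except with probability $10^{-4}/m$. In that case, (6) shows that every choice of column $y$ is admissible. Hence $\tilde F$ agrees with a polynomial $f$ in $v_y$.

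For each $x\ge1$, let
$$\Phi_x(t)=\int f\,\mathrm d\mu_{x,1}(t)-\int f\,\mathrm d\mu_{x,0}(t).$$
Formula (8) extends this to a polynomial in the complex variable $t$. In $f$, the variable $u_x$ occurs only through the product $t\,u_x$. Its powers up to $d+1$ cancel by Lemma 4.2, so $\Phi_x$ is divisible by $t^{d+2}$.

Now fix $u_1,\dots,u_{k-1}$, and move $t$ from $b$ to a point with $|t|=4B$. Only four entries of $p$ change, and their sum is preserved. The entries $p(0,y)$ and $p(0,m)$ change by at most $15B$ in modulus, and $p(x,y)$ and $p(x,m)$ by at most $10B$. At $t=b$ all entries are at least $\lambda$. Lemma 4.1 and (7) therefore give
$$|\Phi_x(t)|\le2\exp\min\big(100B,\ 325B^2/\lambda\big)\le2e^{N/12}.$$
By (9), Lemma 4.3 and $\ln3-\frac1{12}>1$,
$$\Big|\int f\,\mathrm d\Pi_1-\int f\,\mathrm d\Pi_0\Big|\le(k-1)\frac{3^{-N}e^{N/12}}{10}\le\frac{ke^{-N}}{10}\le\frac1{10m}.$$
Summing over the $m-1$ steps yields $|\mathbb E_1\tilde F-\mathbb E_0\tilde F|\le0.1+10^{-4}$. This contradicts (11). □

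## 5 Comparison with Previous Approaches

Theorems 1 and 2 show that, for $\epsilon\le1/C_0$, the optimal worst-case number of runs is $\Theta(kmr)$. If $m$ is at most a fixed power of $k$, this is $\Theta(km\ln k/\epsilon^2)$. For fixed $\epsilon$, a number of runs that is $o(km)$ suffices exactly when $\ln m/\ln^2k\to\infty$. We have not optimised the constants, so the comparisons below concern orders of growth.

### 5.1 Confidence Intervals

Theorem 2 limits every valid confidence interval, including one based on a bias-corrected point estimate as contemplated in [7].

**Proposition 1** There is an absolute constant $c'>0$ with the following property. Let $0<C_0\epsilon\le\gamma\le1$. Suppose that an interval computed from $L\le c'kmr$ runs contains the leakage with probability at least $0.95$ for every system with $P_X=\pi_\gamma$. Then among these systems:

- there is one with leakage at least $\epsilon$ for which the lower bound of the interval is at most 0 with probability at least $0.9$;
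- there is one with leakage zero for which the upper bound is at least $\epsilon$ with probability at least $0.9$.

*Proof:* Suppose that the first claim fails. Then the lower bound is positive with probability more than $0.1$ whenever the leakage is at least $\epsilon$. By coverage, it is positive with probability at most $0.05$ whenever the leakage is zero. Compute the interval on a sufficiently large constant number of independent batches, and report "leak" if more than $7.5\%$ of the lower bounds are positive. This is an $\epsilon$-detector, which contradicts Theorem 2 for small $c'$. The second claim follows in the same way from the event that the upper bound is less than $\epsilon$. □

The $\chi^2$ interval of [7] has lower bound $\log_2(V_{\min}/V_{\max})$. Here $V_{\min}$ is the least a posteriori vulnerability among distributions $Q$ whose Pearson statistic
$$\sum_{x,y}\frac{(\hat s(x,y)-LQ[x,y])^2}{LQ[x,y]}$$
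does not exceed the 95% quantile of the $\chi^2$ distribution with $km-1$ degrees of freedom. The $\hat s(x,y)$ are the observed frequencies, and we read $0/0$ as $0$. The value $V_{\max}$ is an upper confidence bound for $V(X)$, and is at least the empirical a priori vulnerability.

**Proposition 2** Let $k\ge25$, let $m$ be even, and let $0<\epsilon\le1/2$. Suppose that $L=m(k+2)\lambda$ with
$$10\ln(100km)\le\lambda\le\frac k{100\epsilon^2}.$$
There is a system with leakage $\epsilon$, and with all expected frequencies at least 5, for which the lower bound of the $\chi^2$ interval is at most 0 with probability at least $0.9$.

*Proof:* Let $\beta=2^\epsilon-1\le\epsilon$. In column $y$, give secrets 0 and 1 the expected frequencies $2\lambda(1+(-1)^y\beta)$ and $2\lambda(1-(-1)^y\beta)$. Give every other secret the expected frequency $\lambda$. All these values are at least $\lambda\ge5$, and the leakage is $\log_2(1+\beta)=\epsilon$.

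Let $S_y=\hat s(0,y)+\hat s(1,y)$. Obtain $Q$ from the empirical distribution by replacing rows 0 and 1 with their average. Its Pearson statistic is $\sum_y(\hat s(0,y)-\hat s(1,y))^2/S_y$. Conditioning on $S_y$ shows that the expectation of this statistic is at most
$$m+4\beta^2\lambda m\le2km/25.$$
The quantile exceeds $km-1$. By Markov's inequality, $Q$ is excluded with probability less than $0.09$.

By Chernoff bounds, $S_y\ge3\lambda$ and $\hat s(x,y)\le3\lambda/2$ hold for all $y$ and all $x\ge2$, except with probability at most $km\,e^{-\lambda/10}\le0.01$. On this event the a posteriori vulnerability of $Q$ is $\sum_yS_y/(2L)$. This is the average of the empirical probabilities of secrets 0 and 1, so it is at most $V_{\max}$. Hence $V_{\min}\le V_{\max}$ with probability at least $0.9$. □

Thus, when $k\ge25$, $m$ is even and $k/\epsilon^2$ is large compared with $\ln(km)$, the $\chi^2$ interval can still miss a leak after order $k^2m/\epsilon^2$ runs. Since $r\le2\ln k/\epsilon^2$, Theorem 1 saves a factor of order at least $k/\ln k$. By Theorem 2, for $\epsilon\le1/C_0$ only a constant factor remains to be saved in the worst case.

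### 5.2 Systems with Two Secrets

For $k=2$, a distribution is monotone over the matching in the sense of [2] if $P_{XY}[1,y]\le P_{XY}[0,y]$ for all $y$.

**Proposition 3** For $m\ge2$ and $0<\epsilon\le1/(6C_0)$, distinguishing monotone distributions from those at total variation distance at least $\epsilon$ from every monotone distribution takes
$$\Theta\left(\frac m{\epsilon\ln m}+\frac m{\epsilon^2\ln^3m}\right)$$
samples, for error probabilities at most $0.05$.

*Proof:* The distance to monotonicity is $G(0)/2$. Indeed, repairing a violated pair costs at least the size of the violation in $\ell_1$ distance, and averaging the pair attains this cost.

For the upper bound, run the procedure of Section 3 with the single candidate $x_0=0$. The proof of Theorem 1 uses only that the candidate has gap zero in (a), and gap at least $\epsilon V(X)/2$ in (b).

For the lower bound, take $P_X=\pi_1=(2/3,1/3)$. Zero leakage is then equivalent to monotonicity. By (1), leakage at least $6\epsilon$ implies distance at least $\epsilon$. So Theorem 2 applies with $6\epsilon$ in place of $\epsilon$. □

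Finally, let $\tau$ be the total variation distance between the two rows of the channel matrix. Chan et al. [5] distinguish $\tau=0$ from $\tau\ge\epsilon$ with $O(m^{2/3}\epsilon^{-4/3}+m^{1/2}\epsilon^{-2})$ samples from each row. This gives two separations for fixed $\epsilon\le1/C_0$.

- **Mutual information.** It vanishes exactly when $\tau=0$. It is also at most $\tau$ bits, because the channel factors through an erasure channel with erasure probability $1-\tau$. So under $\pi_\gamma$ with $C_0\epsilon\le\gamma\le1$, detecting $\epsilon$ bits of mutual information takes $O(m^{2/3})$ runs, while detecting $\epsilon$ bits of min-entropy leakage takes $\Theta(m/\ln m)$. The extra cost reported in [7] is therefore unavoidable even for detection.
- **Uniform secrets.** Under the exactly uniform secret distribution, $\mathcal L(X;Y)=\log_2(1+\tau)$, so $O(m^{2/3})$ runs suffice to detect min-entropy leakage. The assumption in Theorem 2 that one secret is slightly more likely therefore cannot be dropped.
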